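# Nearly sharp bounds on the number of constraint projections needed to solve saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the constraint preconditioner must be applied to solve a saddle point system when every computation with the leading block is free. The analysis is in exact arithmetic and is worst case over all dimensions. Let the constraint matrix be orthonormal, and let $\chi$ bound the off-diagonal blocks of the inverse of the system matrix. For $\chi$ above an absolute constant and $\varepsilon\le\chi^{-45}$, we prove that every randomized algorithm needs $\Omega(\chi\log^2(1/\varepsilon)/\log\log(1/\varepsilon))$ applications to reduce the residual to $\varepsilon$ times the norm of the solution. For positive definite leading blocks the same bound holds with denominator $\log(\chi\log(1/\varepsilon))$. Hence no method converges linearly with a rate and a constant that depend on $\chi$ alone. Conversely, given $\chi$, restarted conjugate gradients with variable scaling need $O(\chi\log^2(1/\varepsilon))$ applications for an arbitrary leading block. When the whole inverse is also bounded, we determine the asymptotic cost per digit over all leading blocks up to a doubly logarithmic factor.

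## 1. Introduction

Our subject is the iterative solution of the nonsingular linear system

$$
\begin{bmatrix}A&B\\B^T&0\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},
\tag{1.1}
$$

written briefly as $Mt=b$, with solution $t_*=[x_*;y_*]$. In mixed-hybrid finite element methods and in many optimization problems, $A$ is diagonal or block diagonal. It is then cheap to work with, although it may be extremely ill conditioned. The expensive operation is the application of the constraint preconditioner [7, 8, 10],

$$
P=\begin{bmatrix}I&B\\B^T&0\end{bmatrix}.
\tag{1.2}
$$

Rozložník and Simoncini [13] analyzed the conjugate gradient (CG) method with this preconditioner for symmetric positive definite $A$. The error in $x$ decreases by one digit in $O(\sqrt{\operatorname{cond}(A)})$ steps. They also found that the behavior of the residual depends strongly on the scaling $A\mapsto\tau A$, which leaves $B$ unchanged. It is natural to ask whether a better use of $P$ can remove the influence of the scale and the conditioning of $A$ altogether.

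There is an obvious candidate for the rate of such a method. The off-diagonal blocks of $M^{-1}$ are invariant under $A\mapsto\tau A$. By a theorem of Stewart and Todd [14, 15], their norm $\chi$ is even bounded uniformly over all positive diagonal $A$. One may therefore hope for a method that gains a digit in $O(\chi)$ steps.

Our main result is that no such method exists. If $B$ is orthonormal and $\|M^{-1}\|\le\kappa$, each further digit asymptotically costs about $\chi\log(\kappa/\chi)$ applications of $P$ in the worst case. The logarithm of the conditioning multiplies the number of digits and cannot be paid once, in an initial phase. This holds for all adaptive and randomized algorithms, with unlimited memory and unlimited access to $A$. A short-term recurrence shows that the bound is nearly sharp.

Known lower bounds have the form of a condition number times $\log(1/\varepsilon)$. For general linear systems they are due to Nemirovsky [11] in the deterministic case, and to Dereziński, Epperly and Meyer [6], building on [3], in the randomized case. For saddle point problems see [9, 16], which treat first-order and proximal methods. These results do not decide whether the diagonal blocks of $M^{-1}$ matter once $\chi$ is fixed. On the algorithmic side, Bobrovnikova and Vavasis [2] obtained weight-independent accuracy for diagonal $A$ with a layered structure. Cole, Hertrich, Tao and Végh [4] gave a first-order method for linear programming whose iteration count is polynomial in the dimensions and in a condition measure of the constraint matrix, and cubic in $\log(1/\varepsilon)$.

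Section 2 states the main theorem, and section 3 proves its upper bound. The lower bound occupies sections 4 to 6, which contain a determinant inequality, the construction of hard systems, and the passage to randomized algorithms. Section 7 counts operations with $A$ instead of projections, and section 8 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and logarithms are natural. Semicolons stack vectors and matrices. Arithmetic is exact.

## 2. The main result

We assume that $B^TB=I$. This is a normalization when $P^{-1}$ is available. Indeed, one may replace $B$ by $\hat B=B(B^TB)^{-1/2}$, transform $y$ and $g$ accordingly, and store each $v\in\mathbb R^m$ as $\hat Bv$. A product with $\hat B^T$ then becomes a projection onto the range of $B$, which is one application of $P^{-1}$. Conversely, if $B^TB=I$, then

$$
P^{-1}[f;g]=[\,f-B(B^Tf-g);\;B^Tf-g\,].
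$$

It is therefore enough to count multiplications of a vector by $B$ or $B^T$, which we call *products*.

An *algorithm* receives $A$ and $b$ and learns about $B$ only through products. Its queries and its output may be any measurable functions of the available information and of a random seed. We denote by $\mathcal P(\chi,\kappa)$ the class of nonsingular systems (1.1), of all dimensions, such that $B^TB=I$, both off-diagonal blocks of $M^{-1}$ have norm at most $\chi$, and $\|M^{-1}\|\le\kappa$. The algorithm may depend on $\chi$, $\kappa$ and the tolerance. Necessarily $\chi\ge1$, because the lower left block of $M^{-1}$ is a left inverse of $B$.

For comparison with CG, let $A$ be symmetric positive definite and scaled so that $\lambda_{\min}(A)\lambda_{\max}(A)=1$. Then one can take $\chi=\sqrt{\operatorname{cond}(A)}$ and $\kappa=2\sqrt{\operatorname{cond}(A)}$, but the best value of $\chi$ can be arbitrarily much smaller.

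**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $C\le\chi\le\kappa<\infty$ and $0<\varepsilon\le\kappa^{-8}$, and put $\Lambda=3+\log(\kappa/\chi)$. Consider the task of finding $t$ with $\|t-t_*\|\le\varepsilon\|t_*\|$.*

*(i) A deterministic algorithm does this on all of $\mathcal P(\chi,\kappa)$ with at most $C\chi\Lambda\log(1/\varepsilon)$ products.*

*(ii) Suppose that an algorithm with at most $N$ products succeeds with probability at least $1/2$ on every system in $\mathcal P(\chi,\kappa)$ with $A$ symmetric and $g=0$. Then*

$$
N\ge\frac{\chi}{C}\,\frac{\Lambda}{\log\Lambda}\,\log\frac1\varepsilon .
$$

*(iii) If $\kappa\ge\chi^5$ and the success in (ii) is required only for positive definite $A$, then*

$$
N\ge\frac{\chi}{C}\,\frac{\log\kappa}{\log(\chi\log\kappa)}\,\log\frac1\varepsilon .
$$

When no bound on $\|M^{-1}\|$ is assumed, we measure the residual instead.

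**Corollary 2.2.** *Let $\chi\ge C$ and $0<\varepsilon\le\chi^{-45}$. On $\mathcal P(\chi,\infty)$, the bound $\|b-Mt\|\le\varepsilon\|t_*\|$ can be reached with $O(\chi\log^2(1/\varepsilon))$ products. To reach it with probability at least $1/2$ on every such system with symmetric $A$, respectively with symmetric positive definite $A$, an algorithm needs*

$$
\Omega\!\left(\frac{\chi\log^2(1/\varepsilon)}{\log\log(1/\varepsilon)}\right),\qquad\text{respectively}\qquad
\Omega\!\left(\frac{\chi\log^2(1/\varepsilon)}{\log(\chi\log(1/\varepsilon))}\right)
$$

*products. All implied constants are absolute.*

*Proof.* The upper bound is (3.2) below. For the lower bounds take $\kappa=\varepsilon^{-1/9}\ge\chi^5$. On $\mathcal P(\chi,\kappa)$ the residual bound implies $\|t-t_*\|\le\kappa^{-8}\|t_*\|$. Since $\frac45\log\kappa\le\Lambda\le3+\log\kappa$, Theorem 2.1 gives the result. □

For fixed $\chi\ge C$, the best residual that can be guaranteed after $N$ products is therefore $\exp(-N^{1/2+o(1)})\|t_*\|$, with or without definiteness of $A$.

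## 3. Conjugate gradients with variable scaling

In this section $A$ is arbitrary. We first obtain a slow rate that does not depend on $A$. Put $W=\operatorname{diag}((I+AA^T)^{-1/2},I)$.

**Lemma 3.1.** *Starting from $t_0$, perform $N$ steps of CG on $M^TW^2Mt=M^TW^2b$. Let $r=[r^{(1)};r^{(2)}]$ be the resulting residual of (1.1), and add $A^T(I+AA^T)^{-1}r^{(1)}$ to the first block of the iterate. The new residual has norm at most $2\|t_*-t_0\|/N$.*

*Proof.* We have $\|WM\|\le2$, and CG minimizes $\|Wr\|$. Define a residual polynomial $\phi$ of degree $N$ by

$$
s\,\phi(s^2)=(-1)^N\frac{2\,T_{2N+1}(s/2)}{2N+1},
$$

where $T_{2N+1}$ is the Chebyshev polynomial. It gives the classical bound $\|Wr\|\le2\|t_*-t_0\|/(2N+1)$; cf. [11]. After the correction the residual equals $W^2r-[0;B^TA^T(I+AA^T)^{-1}r^{(1)}]$, and each term has norm at most $\|Wr\|$. □

We now use the following consequence of the definition of $\chi$. If $M[x;y]=[f;g]$ and $M[x';y']=[f';g']$, then

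$$
f=f'\ \Rightarrow\ \|x-x'\|\le\chi\|g-g'\|,\qquad
g=g'\ \Rightarrow\ \|y-y'\|\le\chi\|f-f'\|.
\tag{3.1}
$$

Combining approximate solves for perturbed data with proximity estimates of this kind is an idea from linear programming; see [4, 5].

Let $S_0(\tau)$ be the procedure of Lemma 3.1 with $N=\lceil23\chi\rceil$, applied to the scaled system with leading block $\tau A$, unknown $[x/\tau;y]$ and right-hand side $[f;g/\tau]$. Put $\theta_k=2^{-2^k}/4$, so that $\theta_0=1/8$ and $\theta_{k+1}=4\theta_k^2$. Given $[x_0;y_0]$ and $[f;g]$, the procedure $S_{k+1}(\tau)$ makes the four calls below and returns the last result. Call $i$ produces $[x_i;y_i]$, and we set $[f_i;g_i]=M[x_i;y_i]$.

| call | procedure | starting vector | right-hand side |
|---|---|---|---|
| 1 | $S_k(\tau)$ | $[x_0;y_0]$ | $[f;g]$ |
| 2 | $S_k(\theta_k\tau)$ | $[x_1;y_0]$ | $[f_1;g]$ |
| 3 | $S_k(\tau/\theta_k)$ | $[x_0;y_1]$ | $[f;g_1]$ |
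| 4 | $S_k(\tau)$ | $[x_3;y_2]$ | $[f_3;g_2]$ |

**Proposition 3.2.** *Let the system belong to $\mathcal P(\chi,\infty)$, and suppose $\|x_*-x_0\|\le\tau\rho$ and $\|y_*-y_0\|\le\rho$. Then the residual after $S_k(\tau)$ satisfies $\chi\|r^{(1)}\|\le\theta_k\rho$ and $\chi\|r^{(2)}\|\le\theta_k\tau\rho$.*

*Proof.* For $k=0$ the scaled error is at most $\sqrt2\rho$, and $2\sqrt2/23<1/8$. Assume the claim for $k$ and write $\theta=\theta_k$. Call 1 gives $\chi\|f_1-f\|\le\theta\rho$ and $\chi\|g_1-g\|\le\theta\tau\rho$.

By (3.1), the exact solution in call 2 is within $\theta\tau\rho$ of $x_1$ and within $(1+\theta)\rho$ of $y_0$. The hypothesis applies with radius $(1+\theta)\rho$ and gives

$$
\chi\|f_2-f_1\|\le\theta(1+\theta)\rho,\qquad\chi\|g_2-g\|\le\theta^2(1+\theta)\tau\rho .
$$

Likewise, call 3 has radius $\theta(1+\theta)\rho$, so

$$
\chi\|f_3-f\|\le\theta^2(1+\theta)\rho,\qquad\chi\|g_3-g_1\|\le\theta(1+\theta)\tau\rho .
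$$

Hence $\chi\|f_3-f_2\|\le\rho'$ and $\chi\|g_3-g_2\|\le\tau\rho'$, where $\rho'=\theta(2+2\theta+\theta^2)\rho$. By (3.1), call 4 has radius $\rho'$. Therefore

$$
\chi\|f_4-f\|\le\theta\rho'+\theta^2(1+\theta)\rho\le4\theta^2\rho,
$$

and in the same way $\chi\|g_4-g\|\le4\theta^2\tau\rho$. □

In particular, $S_k(1)$ uses $O(4^k\chi)$ products, stores $O(k+1)$ vectors, and returns $t$ with

$$
\|b-Mt\|\le2^{-2^k}\chi^{-1}\|t_*-t_0\|.
\tag{3.2}
$$

To prove Theorem 2.1(i), take the least $k$ with $2^k\ge3\Lambda$. By (3.2), one run of $S_k(1)$ reduces the error by the factor $e^{-\Lambda}$ and uses $O(\chi\Lambda^2)$ products. Start from zero and repeat it $\lceil\log(1/\varepsilon)/\Lambda\rceil$ times, noting that $\log(1/\varepsilon)\ge\Lambda$.

## 4. A determinant inequality

The hard problems will have $p$ different scales. We shall show that a method must increase a certain determinant at every scale, and must do so again for every further group of digits. On the other hand, a single product increases the product of these determinants only slightly.

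Fix an integer $p\ge2$ and a real number $\ell\ge2$, and write $\bar\jmath=p+1-j$. Let $\mathcal L$ be the real Hilbert space whose orthonormal basis consists of the finite words over $\{0,1,\dots,p\}$. Let $\omega$ be the empty word, and let $V_j$ be the isometry that appends the letter $j$. Indexing by words prevents cancellation between different histories, as in noncommutative complexity theory [12].

Define nested orthogonal projectors $\Pi_0\le\Pi_1\le\dots\le\Pi_p=I$ by

$$
\Pi_0=V_0V_0^T,\qquad\Pi_j=\Pi_0+\omega\omega^T+\sum_{i=1}^jV_iV_i^T\quad(j\ge1).
$$

With $\lambda=1-1/\ell$ and $\eta=\sqrt{1-\lambda^2}$, set

$$
X=\eta(I-\Pi_0)+\Pi_0-\lambda V_0=\big(\eta(I-\Pi_0)+\Pi_0\big)(I-\lambda V_0).
$$

Then $V_0^TX=V_0^T-\lambda I$, and $V_j^TX=\eta V_j^T$ for $j\ge1$. Expanding the squares gives

$$
\|\Pi_0Xq\|=\|(V_0^T-\lambda I)q\|,\qquad\|Xq\|=\|(I-\lambda V_0^T)q\|.
\tag{4.1}
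$$

Thus $X$ is invertible, with $\|X\|\le2$ and $\|X^{-1}\|\le\ell$.

A chain $\{0\}=Q_0\subseteq Q_1\subseteq\dots\subseteq Q_K$ of spaces of finitely supported vectors is *admissible* if $\dim Q_k\le k$ and

$$
V_0^TQ_{k+1}\subseteq Q_k,\qquad V_j^TQ_{k+1}\subseteq\Pi_{\bar\jmath}XQ_k\quad(1\le j\le p).
\tag{4.2}
$$

For such a chain, let $G_j(k)$ be the Gram matrix of the form $\|\Pi_jXq\|^2$ in a basis of $Q_k$. Put

$$
\Phi_j(k)=\tfrac12\log\frac{\det G_j(k)}{\det G_{j-1}(k)},\qquad1\le j\le p,
$$

where empty determinants equal one.

**Lemma 4.1.** *The matrices $G_j(k)$ are positive definite, each $\Phi_j$ is nonnegative and nondecreasing in $k$, and $\sum_j\Phi_j(k)\le2k/\ell$. Moreover, if $k<l$ and $z\in XQ_l\setminus XQ_k$, then*

$$
\Phi_j(l)-\Phi_j(k)\ge\log\frac{\operatorname{dist}(\Pi_jz,\Pi_jXQ_k)}{\operatorname{dist}(\Pi_{j-1}z,\Pi_{j-1}XQ_k)}.
\tag{4.3}
$$

*Proof.* By (4.2), $V_0^T$ restricts to a nilpotent operator on $Q_k$. In an orthonormal basis, (4.1) therefore gives $\det G_0(k)=\lambda^{2\dim Q_k}$ and $\det G_p(k)=1$. This proves definiteness and

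$$
\sum_j\Phi_j(k)=\dim Q_k\cdot\log(1/\lambda)\le2k/\ell .
$$

Now extend a basis of $Q_k$ to a basis of $Q_l$. The determinant of $G_j(l)$ is that of $G_j(k)$ times that of a Schur complement. The Schur complement represents the form $\operatorname{dist}(\Pi_jXq,\Pi_jXQ_k)^2$ on $Q_l/Q_k$. The form with index $j$ dominates the one with index $j-1$, so all their generalized eigenvalues are at least one. The product of these eigenvalues is therefore at least one and at least every Rayleigh quotient. □

Let $0<\beta\le1/8$ and $\beta_j=\beta^{2p+3-4j}$. The property of these scales that we need is

$$
\beta_i\beta_j=\beta^{\,2+4(p+1-i-j)}.
\tag{4.4}
$$

**Proposition 4.2.** *Suppose that $w\in\mathcal L$ satisfies $\omega^Tw=1$ and $V_j^Tw=\pm\beta_j\Pi_{\bar\jmath}w$ for $1\le j\le p$. Then every admissible chain satisfies*

$$
\operatorname{dist}(w,XQ_K)\ge\beta^9\exp\!\Big(-\frac{144K}{\ell p}\Big).
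$$

*Proof.* For $1\le j\le p$ put $\rho_j(k)=\operatorname{dist}(\Pi_jw,\Pi_jXQ_k)$. This is nondecreasing in $j$ and nonincreasing in $k$, and $\rho_j(0)\ge1$. Set $Q_{K+1}=Q_K$. For $q\in Q_{k+1}$ we have

$$
\|\Pi_j(w-Xq)\|\ge\|V_j^T(w-Xq)\|=\|\pm\beta_j\Pi_{\bar\jmath}w-\eta V_j^Tq\|.
$$

Hence (4.2) gives

$$
\rho_j(k)\ge\rho_j(k+1)\ge\beta_j\rho_{\bar\jmath}(k).
\tag{4.5}
$$

Fix $j\in\{2,\dots,p\}$ and let $j'=p+2-j$. We draw three consequences from (4.4) and (4.5).

(a) We have $\rho_j(k+1)\ge\beta_j\beta_{\bar\jmath}\,\rho_j(k)=\beta^2\rho_j(k)$. The same holds for every index in $\{1,\dots,p\}$, so all the distances are positive.

(b) At every $k$,

$$
\rho_j\rho_{j'}\ge\beta_j\beta_{j'}\,\rho_{j'-1}\rho_{j-1}=\beta^{-2}\rho_{j-1}\rho_{j'-1}.
$$

Thus $\rho_{i-1}(k)\le\beta\rho_i(k)$ for at least one $i\in\{j,j'\}$.

(c) At every $k$ we have $\rho_j\ge\rho_{j-1}\ge\beta_{j-1}\rho_{j'}$ and $\rho_{j'}\ge\rho_{j'-1}\ge\beta_{j'-1}\rho_j$. Since $\beta_{j-1}\beta_{j'-1}=\beta^6$, it follows that

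$$
\rho_{j'}(l)/\rho_{j'}(k)\le\beta^{-6}\rho_j(l)/\rho_j(k).
$$

Divide the steps into consecutive stages, beginning at $0$. A stage that begins at $k$ ends at the first $l$ with $\rho_j(l)\le\beta^7\rho_j(k)$. By (a), $\rho_j(l)\ge\beta^9\rho_j(k)$. If $s$ stages are completed by step $K$, then

$$
\rho_j(K)\ge\beta^{9(s+1)}.
\tag{4.6}
$$

Consider a completed stage from $k$ to $l$, and choose $i$ as in (b) at step $k$. By (c), $\rho_i(l)\le\beta\rho_i(k)$. So there is $z\in XQ_l$ with $\|\Pi_i(w-z)\|\le\beta\rho_i(k)$. For this vector,

$$
\operatorname{dist}(\Pi_iz,\Pi_iXQ_k)\ge(1-\beta)\rho_i(k),\qquad
\operatorname{dist}(\Pi_{i-1}z,\Pi_{i-1}XQ_k)\le2\beta\rho_i(k).
$$

By (4.3), the stage increases $\Phi_j+\Phi_{j'}$ by at least $\log\frac{1-\beta}{2\beta}\ge\frac12\log\frac1\beta$. Together with (4.6), this gives

$$
\rho_p(K)\ge\rho_j(K)\ge\beta^9\exp\big(-18(\Phi_j(K)+\Phi_{j'}(K))\big).
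$$

Finally, $j\mapsto j'$ permutes $\{2,\dots,p\}$. By Lemma 4.1, some $j$ has $\Phi_j(K)+\Phi_{j'}(K)\le4K/(\ell(p-1))\le8K/(\ell p)$. □

## 5. A family of hard problems

We first construct a symmetric operator whose equation has a vector $w$ as in Proposition 4.2 built into its solution. We then convert it to the form (1.1).

There is an *indefinite case*, in which $\vartheta=1/8$, and a *definite case*, in which $\vartheta=1/(8\sqrt\ell)$. In both cases we set

$$
\gamma=p^{-1/2},\qquad\beta=\gamma\vartheta,\qquad d_j=\beta_j/\gamma .
$$

The unknowns are $q,\mu\in\mathcal L$ and $u=(u_j),\ \nu=(\nu_j)\in\mathcal L^p$. All sums over $j$ run from $1$ to $p$ unless stated otherwise.

Let $J$ multiply a word by $+1$ or $-1$ according as its number of nonzero letters is even or odd. It commutes with $X$ and with all $\Pi_j$, and it anticommutes with $V_1,\dots,V_p$. We split the coordinates into two *sides*. The first side consists of the coordinates of $\mu,u,\nu$ where $J=1$ and those of $q$ where $J=-1$. The remaining coordinates form the second side.

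Define $H=D+E$, where

$$
E\begin{bmatrix}q\\\mu\\(u_j)\\(\nu_j)\end{bmatrix}=
\begin{bmatrix}X^T\big(\mu+\gamma\sum_j\Pi_{\bar\jmath}\nu_j\big)\\Xq-\sum_jV_ju_j\\(-V_j^T\mu)\\(\gamma\Pi_{\bar\jmath}Xq)\end{bmatrix}.
$$

The operator $D$ vanishes on $q$ and $\mu$. On each pair $(u_j,\nu_j)$ it acts as

$$
\frac1{d_j}\begin{bmatrix}0&I\\I&0\end{bmatrix}\quad\text{(indefinite case)},\qquad
\frac1{d_j}\begin{bmatrix}\alpha_jJ&I\\I&2J\end{bmatrix}\quad\text{(definite case)}.
$$

Here $\alpha_j=1-\beta_j\sum_{i\le\bar\jmath}\beta_i$, which lies in $[1-2\beta^2,1]$ by (4.4). In both cases the inverse of the $j$th block has norm at most $4d_j$.

Both $D$ and $E$ are symmetric, and $\|E\|\le5$. The operator $D$ preserves the sides, while $E$ exchanges them. In the definite case, $D$ is positive semidefinite on the first side and negative semidefinite on the second.

We write $H_T$ for the compression of $H$ to words of length at most $T$ in $q,\mu$ and at most $T-1$ in $u,\nu$.

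**Lemma 5.1.** *The operators $H$ and $H_T$ are invertible. The part of each inverse that exchanges the sides has norm at most $3\ell$. The whole inverse has norm at most $5\ell\beta^{-2p}$ in the indefinite case and at most $5\ell^2\beta^{-2p}$ in the definite case.*

*Proof.* Let the right-hand side be $r=(r_q,r_\mu,r_u,r_\nu)$. The first two equations determine $\mu$ and $q$ from $u$ and $\nu$. Eliminating them gives

$$
H^{-1}r=(X^{-1}r_\mu,\,X^{-T}r_q,\,0,\,0)+\Psi(\tilde D+\tilde E)^{-1}\Psi^Tr,
\tag{5.1}
$$

provided the inverse on the right exists. Here $\tilde D$ is the restriction of $D$ to $(u,\nu)$, and

$$
\Psi(u,\nu)=\Big(X^{-1}\sum_jV_ju_j,\ -\gamma\sum_j\Pi_{\bar\jmath}\nu_j,\ u,\ \nu\Big),\qquad
\tilde E=\begin{bmatrix}0&S^T\\S&0\end{bmatrix},\qquad(Su)_j=\gamma\sum_{i\le\bar\jmath}V_iu_i .
$$

The $V_i$ have orthogonal ranges, so $\|\tilde E\|\le1$. Moreover $d_id_j\le\vartheta^2$ whenever $i\le\bar\jmath$. Thus $\|\operatorname{diag}(d_j)\,S\operatorname{diag}(d_j)\|\le\vartheta^2$, and $Y=\tilde D^{-1}\tilde E\tilde D^{-1}$ satisfies $\|Y\|\le16\vartheta^2\le1/4$. It follows that

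$$
(\tilde D+\tilde E)^{-1}=(I-Y\tilde E)^{-1}(\tilde D^{-1}-Y).
$$

The part that exchanges the sides is $-(I-Y\tilde E)^{-1}Y$, of norm at most $22\vartheta^2$. Since $d_j\le\vartheta\beta^{2-2p}$, the whole operator has norm at most $\beta^{-2p}$.

The map $\Psi$ preserves the sides. Its restrictions to $u$ and to $\nu$ have orthogonal ranges and norms at most $2\ell$ and $2$. In (5.1) it therefore contributes a factor of at most $4\ell^2$. In the indefinite case, $\tilde D+\tilde E$ and its inverse couple $u$ only with $\nu$, so the factor is at most $4\ell$. The first term of (5.1) has norm at most $\ell\|r\|$, and the stated bounds follow.

For $H_T$, note that $X$ and $X^{-1}$ never shorten a word. The inverse of the compression of $X$ is thus the compression of $X^{-1}$. The same elimination and estimates apply with all operators compressed. □

Let $b_0=(0,\omega,0,0)$, which lies on the first side.

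**Lemma 5.2.** *If $q_*$ is the first component of $H^{-1}b_0$, then $w=Xq_*$ satisfies the hypothesis of Proposition 4.2.*

*Proof.* Take the lower sign in the indefinite case and the upper sign in the definite case. The square of the bounded operator $\sum_j\beta_jV_j\Pi_{\bar\jmath}$ is $\sum_{i+j\le p+1}\beta_i\beta_jV_jV_i\Pi_{\bar\imath}$, whose norm is at most $p\beta^2<1$. Hence there is $w\in\mathcal L$ with

$$
w=\omega+\sum_jV_ju_j,\qquad u_j=\pm\beta_j\Pi_{\bar\jmath}w .
$$

It satisfies the hypothesis of Proposition 4.2. Set $q=X^{-1}w$. In the indefinite case, $\mu=\nu=0$ completes a solution.

In the definite case take $\nu_j=-Ju_j$ and $\mu=\gamma J\sum_j\beta_j\Pi_{\bar\jmath}w$. The first two equations hold by construction. The fourth reads $\gamma\Pi_{\bar\jmath}w-u_j/d_j=0$, which is true. Finally,

$$
-V_j^T\mu=\gamma\Big(\sum_{i\le\bar\jmath}\beta_i\Big)Ju_j=\frac{1-\alpha_j}{d_j}\,Ju_j,
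$$

which is the third equation. □

Given an admissible chain of $J$-invariant spaces, put

$$
\mathcal Z_k=XQ_k+\operatorname{span}\{\omega\}+\sum_jV_j\Pi_{\bar\jmath}XQ_k,
$$

$$
\mathcal K_k=\{(q,\mu,u,\nu):\ q\in Q_k,\ \mu\in\mathcal Z_k,\ u_j,\nu_j\in\Pi_{\bar\jmath}XQ_k\}.
$$

The space $\mathcal K_k$ contains $b_0$, is invariant under $D$, and is the direct sum of its parts $\mathcal K_k^1$ and $\mathcal K_k^2$ on the two sides.

**Lemma 5.3.** *If $z\in\mathcal K_k^1$ or $z\in\mathcal K_k^2$, then the chain has an admissible $J$-invariant extension $Q_{k+1}$ such that $Ez\in\mathcal K_{k+1}$.*

*Proof.* By (4.2), every $\zeta\in\mathcal Z_k$ satisfies

$$
V_0^T\zeta\in Q_k,\qquad V_j^T\zeta\in\Pi_{\bar\jmath}XQ_k\quad(j\ge1).
$$

In particular, $\Pi_i\zeta=\zeta-\sum_{j>i}V_jV_j^T\zeta\in\mathcal Z_k$ for $i\ge1$. The last three components of $Ez$ therefore already meet the conditions that define $\mathcal K_k$. The first component is $\tilde q=X^T\zeta$ for some $\zeta\in\mathcal Z_k$, and

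$$
V_0^T\tilde q=(I-\lambda V_0^T)V_0^T\zeta\in Q_k,\qquad
V_j^T\tilde q=\eta V_j^T\zeta-\lambda V_j^TV_0^T\zeta\in\Pi_{\bar\jmath}XQ_k .
$$

Since $Ez$ lies on one side, $J\tilde q=\pm\tilde q$. Take $Q_{k+1}=Q_k+\operatorname{span}\{\tilde q\}$. □

For chains built in this way, the words occurring in $\mathcal K_k$ have length at most $2k+2$.

We can now treat a restricted class of methods. Let $A$ be symmetric and $g=0$. A *span method* forms its vectors from $f$ by linear combinations, by spectral projectors of $A$, and by products with $B$ and $B^T$. Only the products are counted. The coefficients may depend on the whole problem in any way.

**Proposition 5.4.** *There is an absolute constant $C_1\ge1$ with the following property. For all $p\ge2$, $\ell\ge2$ and $N$, there is a system with $A$ symmetric, $g=0$ and $0<\|f\|\le1$ on which every span method with at most $N$ products has error at least*

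$$
\frac{\beta^9}{8}\exp\!\Big(-\frac{288N}{\ell p}\Big).
$$

*In the indefinite case the system belongs to $\mathcal P(C_1\ell,C_1\ell\beta^{-2p})$. In the definite case it belongs to $\mathcal P(C_1\ell,C_1\ell^2\beta^{-2p})$ and $A$ is positive definite.*

*Proof.* Take $T>4N+3$ and order the coordinates by sides. For small $\delta>0$ write

$$
\hat H=\tfrac15H_T+\delta\begin{bmatrix}I&0\\0&-I\end{bmatrix}=\begin{bmatrix}A_1&F\\F^T&A_2\end{bmatrix},\qquad\|F\|\le1 .
$$

If $\delta$ is small enough, the bounds of Lemma 5.1 hold for $\hat H$ after multiplication by $10$. Put $R=(I-F^TF)^{1/2}$, and for small $s>0$ define

$$
A=\operatorname{diag}\big(A_1(I+sA_1)^{-1},\ -(A_2+sI)^{-1},\ s^{-1}I\big),\qquad B=\tfrac1{\sqrt2}\,[F;\,I;\,R].
$$

Then $B^TB=I$. In the definite case $A_1$ and $-A_2$ are positive definite, and so is $A$ for small $s$.

Split $x$ and $f$ into three blocks, and put $\xi=(I+sA_1)^{-1}x_1$ and $v=y/\sqrt2$. The first block row of (1.1) gives $A_1\xi+Fv=f_1$ and

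$$
x_1=\xi+s(f_1-Fv),\qquad x_2=(A_2+sI)(v-f_2),\qquad x_3=s(f_3-Rv).
$$

The constraint is $F^Tx_1+x_2+Rx_3=\sqrt2g$. Substituting, we obtain

$$
\hat H\begin{bmatrix}\xi\\v-f_2\end{bmatrix}=\begin{bmatrix}f_1-Ff_2\\\sqrt2g-s(F^Tf_1-f_2+Rf_3)\end{bmatrix}.
\tag{5.2}
$$

Require $s\le1$, $s\|\hat H^{-1}\|\le1$ and $s\|A_1\|\le1/2$. For $g=0$, equation (5.2) gives $\|y\|=O(\ell)\|f\|$. For general $b$ it bounds $\xi$ and $v$, hence $x_1$ and $x_3$, by $O(1+\|\hat H^{-1}\|)\|b\|$. The constraint gives the same bound for $x_2$. Thus $M$ is nonsingular and, being symmetric, lies in the stated class.

Now take $f=[b_0/5;0;0]$ and $g=0$. We claim that after $i$ products, with $k=2i$, the vectors of a span method lie in

$$
\mathcal K_k^1\times\mathcal K_k^2\times R\mathcal K_k^2\subseteq\mathbb R^n\qquad\text{or}\qquad\mathcal K_k^2\subseteq\mathbb R^m
$$

for an admissible chain. The first space contains $f$ and is invariant under $A$, hence under its spectral projectors. A product with $B$ requires one multiplication by $F$. A product with $B^T$ requires one by $F$ and one by $F^T$, because

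$$
\sqrt2\,B^T[x_1;x_2;Rz]=F^T(x_1-Fz)+x_2+z .
$$

The claim follows from Lemma 5.3. By the choice of $T$, the truncation does not affect these multiplications.

The pair $(\xi,v)$ associated with the output $t$ therefore lies in $\mathcal K_{2N}$, so its component $q$ lies in $Q_{2N}$. Put $\rho=\beta^9\exp(-288N/(\ell p))$. Proposition 4.2, Lemma 5.2 and $\|X\|\le2$ give $\|q-q_*\|\ge\rho/2$.

The inverses of $H_T$ are uniformly bounded, so $H_T^{-1}b_0\to H^{-1}b_0$ as $T\to\infty$. By (5.2), we can choose $T$ large, then $\delta$ small, and then $s$ small, so that the pair $(\xi_*,v_*)$ associated with $t_*$ is within $\rho/4$ of $H^{-1}b_0$. These choices do not depend on the method. Hence

$$
\rho/4\le\|(\xi,v)-(\xi_*,v_*)\|\le2\|t-t_*\|.\qquad□
$$

## 6. Randomized algorithms

A general algorithm may query vectors that no span method can form. After a random rotation, such queries behave like additional Gaussian starting vectors. This principle underlies the reductions in [3, 6]. We combine it with a direct sum of many copies of the problem, which makes the additional vectors useless.

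**Lemma 6.1.** *Let $A$ be symmetric and $g=0$. Suppose that every span method with at most $N$ products has error at least $\rho$. For any algorithm with at most $N$ products, there is a system on which its error is at least $\rho/\sqrt2$ with probability at least $2/3$. This system has $g=0$, the same $\|t_*\|$, and a symmetric leading block with the same eigenvalues as $A$. It belongs to the same classes $\mathcal P(\chi,\kappa)$ as the original one.*

*Proof.* Take the direct sum of $r$ copies of $M$. Regard its vectors as $(n+m)\times r$ matrices with the Frobenius norm, on which $M$ acts from the left. Choose the right-hand side $be_1^T$, with solution $t_*e_1^T$.

By *blocks* we mean the eigenspaces of the enlarged leading matrix and the enlarged space of multipliers. Let $O$ act on each block by an independent Haar orthogonal matrix. We present to the algorithm the system rotated by $O$. The leading matrix is unchanged, and all the stated properties hold.

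Fix the random seed and reveal $O$ gradually. At each moment, $O$ is known on a direct sum $\mathcal S$ of subspaces of the blocks. Conditionally on the past, it is Haar distributed between the orthogonal complements within each block. Initially $\mathcal S$ is spanned by the block components of $be_1^T$.

Suppose the algorithm submits a vector $z$, as a query or as its output. In each block, the part of $O^Tz$ orthogonal to $\mathcal S$ has a known length and a uniformly distributed direction. We may generate this part as a multiple of the corresponding projection of a fresh standard Gaussian matrix $Z_i$. We then add to $\mathcal S$ the block components of $O^Tz$ and of the unrotated answer, and reveal $O$ on them. This preserves the stated conditional distribution.

Consequently the unrotated output is obtained from $be_1^T$ and independent Gaussian matrices $Z_1,\dots,Z_{N+1}$ by linear combinations, block projections and at most $N$ products. Freeze the coefficients that occurred. The output then has the form

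$$
te_1^T+KZ,\qquad Z=[Z_1;\dots;Z_{N+1}],
$$

for some matrix $K$. Here $t$ is the result of the same operations with every $Z_i$ replaced by zero. Thus $t$ is produced by a span method, and $\|t-t_*\|\ge\rho$.

Write $Z=[z_1,Z']$, where $z_1$ is the first column. The number of rows of $Z$ does not depend on $r$. For large $r$, the event $Z'Z'^T\succeq\|z_1\|^2I$ therefore has probability at least $2/3$. On this event $\|Kz_1\|\le\|KZ'\|_F$ for every $K$, and the squared error is

$$
\|t-t_*+Kz_1\|^2+\|KZ'\|_F^2\ge\tfrac12\|t-t_*\|^2\ge\tfrac12\rho^2 .
$$

Averaging over the seed and over $O$ yields a fixed $O$ with the required property. □

*Proof of Theorem 2.1(ii) and (iii).* Put $\ell=\chi/(2^{14}C_1)$, which is at least $2$ if $C$ is large.

For (ii) use the indefinite case, where $\beta^{-2}=64p$. Let $p$ be the largest integer with $(64p)^p\le2^{14}\kappa/\chi$. Then $p\ge2$ and $p=\Omega(\Lambda/\log\Lambda)$.

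For (iii) use the definite case, where $\beta^{-2}=64p\ell\le p\chi$. Let $p$ be the largest integer with $(p\chi)^p\le\kappa/\chi^2$. Since $\kappa\ge\chi^5$, we have $p\ge2$ and $p=\Omega(\log\kappa/\log(\chi\log\kappa))$.

In both cases the system of Proposition 5.4 lies in $\mathcal P(\chi,\kappa)$. Moreover $\|t_*\|\le\kappa$ and $\beta^{-4}\le\beta^{-2p}\le\kappa$. By Lemma 6.1, there is a system of the required type on which, with probability at least $2/3$, the relative error is at least

$$
\tfrac1{12}\,\kappa^{-13/4}e^{-288N/(\ell p)}\ \ge\ \kappa^{-4}e^{-288N/(\ell p)}\ \ge\ \varepsilon^{1/2}e^{-288N/(\ell p)}.
$$

Success with probability $1/2$ therefore requires $N\ge\ell p\log(1/\varepsilon)/576$. □

After an orthogonal change of the variable $x$, the leading block of the hard systems is diagonal. In the definite case, the diagonal pre-scaling recommended in [13] would then make the constraint preconditioner exact. That scaling changes $B$, however, and calls for a new projector. Part (iii) is thus also a lower bound on the cost of imitating the rescaled preconditioner with the original one.

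## 7. Operations with the leading block

The scheme of section 3 uses $O(\chi\log^2(1/\varepsilon))$ multiplications and shifted solves with $A$. For methods built from these operations, and with nonsymmetric $A$ allowed, this order is exact. The reason is the root-exponential decay of the singular values of Cauchy matrices, which goes back to Zolotarev's problem; see [1].

**Proposition 7.1.** *For $\chi\ge2$ and every $N$ there is a system in $\mathcal P(\chi,\infty)$ with the following property. Let $t$ be formed from $f$ and $g$ by linear combinations, any number of products, and at most $N$ applications of matrices $A$, $A^T$, $(A+\tau I)^{-1}$ or $(I+\tau AA^T)^{-1}$ with arbitrary $\tau\ge0$. Then*

$$
\|b-Mt\|\ge\chi^{-2}\exp\!\big(-15\sqrt{(2N+2)/\chi}\,\big)\,\|t_*\| .
$$

*Proof.* Let $p=2N+2$, and choose $\varphi\in(0,\pi/2)$ with $\cos\varphi=\sqrt2/\chi$. Put $a=\pi\sqrt{p\cos\varphi}$, $h=a/p$ and $z_j=e^{jh+i\varphi}$ for $0\le j<p$. The unknowns are complex $p\times p$ matrices $x',x'',y$, regarded as real vectors, and the equations are

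$$
z_jx'_{jl}+y_{jl}/\sqrt2=1,\qquad\bar z_lx''_{jl}+y_{jl}/\sqrt2=0,\qquad(x'_{jl}+x''_{jl})/\sqrt2=0 .
$$

For each $(j,l)$, both off-diagonal blocks of the inverse have norm $\sqrt2(|z_j|^2+|z_l|^2)^{1/2}/|z_j+\bar z_l|\le\chi$. The solution has $x'_{jl}=1/(z_j+\bar z_l)$, and $\|t_*\|\le2p/\cos\varphi$.

Each counted operation multiplies $x'_{jl}$ by a rational function of $|z_j|$ and $x''_{jl}$ by a rational function of $|z_l|$. The numerators and denominators have degree at most two. After clearing the common denominators, every computed matrix is a polynomial of degree at most $2N$ in $|z_j|$, with coefficients depending on $l$. The computed $x'$ therefore has rank less than $p$.

Multiply the $(j,l)$ entry of $x'$ by $|z_jz_l|^{1/2}$. The exact solution becomes the Hermitian Toeplitz matrix with entries $\psi((j-l)h)$, where $\psi(s)=1/(2\cosh(s/2+i\varphi))$. The Fourier transform of $\psi$ is $\pi e^{-2\varphi\xi}/\cosh(\pi\xi)>0$. In the Poisson summation formula for the symbol, keep only a term with $\xi\in[-2\pi/h,0]$. Since $\pi-2\varphi\le\pi\cos\varphi$, the smallest eigenvalue is at least

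$$
(\pi/h)\,e^{-2\pi^2\cos\varphi/h}=(\pi/h)\,e^{-2a}.
$$

This number bounds the scaled error of the computed $x'$ from below. On the other hand, if the residual is $(r',r'',r)$, the error in $x'_{jl}$ is $(r'_{jl}-r''_{jl}+\sqrt2\,\bar z_lr_{jl})/(z_j+\bar z_l)$. The scaled error is thus at most $e^a\|b-Mt\|/\cos\varphi$. Hence

$$
\frac{\|b-Mt\|}{\|t_*\|}\ge\frac{\pi\cos^2\varphi}{2a}\,e^{-3a}\ge\chi^{-2}e^{-4a},
$$

and $4a\le15\sqrt{p/\chi}$. □

For $\varepsilon\le\chi^{-4}$, a residual of at most $\varepsilon\|t_*\|$ therefore requires $2N+2\ge\chi\log^2(1/\varepsilon)/900$.

## 8. Conclusions

The dependence on scaling observed in [13] can be reduced to a logarithm, but it cannot be eliminated. With a fixed constraint preconditioner and free access to the leading block, the worst-case asymptotic cost per digit on $\mathcal P(\chi,\kappa)$, for $\chi\ge C$, lies between constant multiples of $\chi\Lambda/\log\Lambda$ and $\chi\Lambda$. When only $\chi$ is bounded, the best guaranteed residual after $N$ products is $\exp(-N^{1/2+o(1)})\|t_*\|$, even for positive diagonal leading blocks.

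The results have three limitations. First, the factor $\log\Lambda$ between our bounds remains open, as does the larger factor $\log(\chi\log\kappa)$ for positive definite $A$. Second, the hard systems depend on $N$ and have very large dimension, so the lower bounds concern guarantees that are uniform in the dimension and treat $B$ as a black box. Third, we have not analyzed the scheme of section 3 in finite precision arithmetic.
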